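# REGULARIZED NEWTON DIRECTIONS FOR DIRECT PREFERENCE OPTIMIZATION FROM POLYLOGARITHMICALLY MANY GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

As a function of the scores of $K$ responses, the loss of direct preference optimization (DPO) has a Hessian that is a Laplacian of the comparison graph. A recent formula represents its regularized Newton direction by random walks, but the walks read the Hessian entries, and their cost is polynomial in the inverse regularization. We prove that exact gradients alone suffice. Without access to the graph, a randomized algorithm computes the direction from polylogarithmically many gradients and $K\cdot\mathrm{polylog}$ arithmetic operations. The logarithms involve $K$, the accuracy, the failure probability, and the ratio of a Hessian bound to the regularization. The main theorem applies to every regularized graph Laplacian: polylogarithmically many matrix–vector products and nearly linear time yield an explicit sparse graph that approximates it within a polylogarithmic factor. Earlier algorithms need quadratic time or lose $K^{o(1)}$ factors. Consequently, if the DPO loss has a minimizer whose implicit rewards differ from the initial ones by a range $R$, then $(1+R)\cdot\mathrm{polylog}$ gradients reach an approximate stationary point on every comparison graph. Gradient descent and its accelerated variants need $\Omega(K)$ gradients on a path with $R=1$. The result extends to listwise losses and to Forster transforms.

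## 1 Introduction

Direct preference optimization (DPO) (Rafailov et al., 2023) fits a policy to pairwise preferences through a logistic loss on the scores of the responses. The Hessian of this loss is a weighted Laplacian of the *comparison graph*. Its condition number $\kappa_{\mathcal G}$ governs the speed of gradient descent, and is of order $K^2$ on a path with $K$ responses.

To remove this dependence, Anonymous (2026) proposed the preconditioned direction $-(\nabla^2\mathcal L+\gamma I)^{-1}\nabla\mathcal L$, with the aim of obtaining it from first-order information. That work writes the direction as an expectation over killed random walks and proves local convergence rates. Two obstacles remain. Each move of the walk reads a row of the Hessian. Moreover, both the length of the walk and the size of the estimator scale as $1/\gamma$, so the condition number returns as a sampling cost.

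We therefore ask whether the Newton direction can be computed *from gradients alone*, at a cost only polylogarithmic in the conditioning. For general convex quadratics this is impossible (Braverman et al., 2020). For Laplacians, the framework of Jambulapati et al. (2023) uses few matrix–vector products, but it stores a weight for each of the $K^2$ pairs. Jambulapati et al. (2025) reduced the time to $K^{1+o(1)}$, at the price of $K^{o(1)}$ products and a $K^{o(1)}$ approximation factor.

We obtain polylogarithmically many products and nearly linear time simultaneously. The key is a different use of the killed walk. We keep the walk short and use it to learn the graph. For most edges, the walks started at the two ends stop at nearly the same distribution. Conversely, responses whose walks overlap can be joined by new edges without exceeding a small multiple of the Hessian. Smoothing Cauchy noise finds such responses, and smoothing needs only gradients.

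**Contributions.** Our results are the following.

Firstly, let $H$ be an unknown Laplacian with diagonal entries at most $\Lambda$. We recover a sparse graph that approximates $H$, up to a regularization $\gamma$, within a factor $O(\ell^6)$. This takes $\mathrm{poly}(\ell)$ products and $K\,\mathrm{poly}(\ell)$ time, where $\ell=\log(2K\Lambda/(\gamma\delta))$ and $\delta$ is the failure probability (Theorem 5.1). The regularized Newton direction of DPO then follows from $\mathrm{poly}(\ell)\log(2/\varepsilon)$ gradients, to relative accuracy $\varepsilon$ (Corollary 5.3).

Secondly, when a minimizer exists, we give a method that uses only gradients and converges from every starting point. Its cost is nearly linear in the range $R$ of the initial reward error and polylogarithmic in $K$ and the accuracy (Theorem 6.1). On the path instance of Anonymous (2026), it uses $\mathrm{polylog}(K)$ gradients where standard first-order methods need $\Omega(K)$ (Proposition 6.2).

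Finally, the method covers listwise losses and real stable polynomials. For Forster transforms, under the conditioning assumption of Jambulapati et al. (2025), it replaces their subpolynomial overhead by a polylogarithmic one (Corollary 7.2).

Like the convergence theory of Anonymous (2026), our results concern the score variables. We assume exact gradients and real arithmetic. The polynomials in $\ell$ have high degree, and we make no claim about practical speed.

## 2 Related Work

**Direct preference optimization.** Shi et al. (2025) obtained quadratic convergence by reweighting the pairs of a complete comparison graph. For the Bradley–Terry likelihood, Chen (2023) preconditioned gradient descent by the Laplacian of a known graph. When all edges are listed, the Hessian can be formed and handled by a Laplacian solver (Kyng & Sachdeva, 2016). Our theorems matter when the gradient is a black box, or is much cheaper than the Hessian, as for the objectives of Section 7.

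**Newton methods and preconditioning.** Cohen et al. (2017) and Allen-Zhu et al. (2017) developed box-constrained Newton methods for explicit diagonally dominant Hessians. Their iteration counts are linear in an $\ell_\infty$ range, as is ours. For implicit Laplacians, the closest results that we know are summarized below, for polynomially bounded $\Lambda/(\gamma\delta)$.

| Algorithm | Products | Further time | Approximation factor |
|---|---|---|---|
| Jambulapati et al. (2023) | $\mathrm{polylog}\,K$ | $K^2\,\mathrm{polylog}\,K$ | any constant above 1 |
| Jambulapati et al. (2025, Theorem 2) | $K^{o(1)}$ | $K^{1+o(1)}$ | $K^{o(1)}$ |
| Theorem 5.1 | $\mathrm{polylog}\,K$ | $K\,\mathrm{polylog}\,K$ | $O(\log^6K)$ |

Our outer scheme, matrix multiplicative weights (Arora & Kale, 2016) inside a homotopy on $\gamma$, follows these two works. The new component is the inner step (Propositions 4.2 and 5.2), which replaces their packing semidefinite programs.

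**Random walks and sketching.** The inner step draws on several known ideas. Entropy increments were used to compare walks from neighboring vertices by Benjamini et al. (2015), among others. Hashing by Cauchy projections is due to Indyk (2006) and Datar et al. (2004). Grouping vertices by smoothed random vectors is a heuristic in algebraic multigrid (Chen & Safro, 2011). Building a graph from matchings across projected cuts recalls the cut-matching game (Khandekar et al., 2009).

## 3 Preliminaries: DPO and first-order oracles

Fix a prompt with $K\ge2$ responses and scores $u_i=\log(\pi(y_i)/\pi_{\rm ref}(y_i))$. With comparison weights $n_{(i,j)}\ge0$ and the logistic function $\sigma$, the DPO loss is

$$\mathcal L(u)=-\sum_{i\ne j}n_{(i,j)}\log\sigma\big(\beta(u_i-u_j)\big).\tag{1}$$

A *Laplacian* is a symmetric matrix $H$ with $x^\top Hx=\sum_{i<j}w_{ij}(x_i-x_j)^2$ for some weights $w_{ij}\ge0$. We identify a weighted graph with its Laplacian. Write $\Pi=I-\mathbf 1\mathbf 1^\top/K$, $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$, and $\|x\|_M^2=x^\top Mx$. Functions, products and inequalities of vectors are entrywise. The symbol poly denotes a polynomial with absolute coefficients. Elementary functions, rounding and random draws each count as one operation.

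We use only the following properties of (1).

**Assumption 3.1.** The function $\mathcal L:\mathbb R^K\to\mathbb R$ is $C^3$ and invariant under $u\mapsto u+c\mathbf 1$. With $w_{ij}(u)=-\partial_{ij}\mathcal L(u)$, there are known $\beta,\Lambda>0$ such that, for all $u$, $h$ and $i$,

$$\partial_{ii}\mathcal L(u)\le\Lambda,\qquad\big|\nabla^3\mathcal L(u)[\mathbf e_i,h,h]\big|\le\beta\sum_{j\ne i}w_{ij}(u)(h_i-h_j)^2.\tag{2}$$

Taking $h=\mathbf e_j$ gives $w_{ij}(u)\ge0$. Hence $\nabla^2\mathcal L(u)$ is a Laplacian, and the entries of $\nabla\mathcal L(u)$ sum to zero. The function $\phi=-\log\sigma$ satisfies $|\phi'''|\le\phi''\le1/4$. Summing over the comparisons that involve $i$ shows that (1) satisfies the assumption with $\Lambda=\frac{\beta^2}4\max_i\sum_j(n_{(i,j)}+n_{(j,i)})$.

An *$\eta$-oracle* for $H$ takes a vector $v$ and returns a vector within $\eta\Lambda\|v\|_\infty$ of $Hv$ in the sup norm. By (2) and Taylor's theorem,

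$$\Big\|\frac{\nabla\mathcal L(u+sv)-\nabla\mathcal L(u)}{s}-\nabla^2\mathcal L(u)v\Big\|_\infty\le2s\beta\Lambda\|v\|_\infty^2 .\tag{3}$$

Thus, with $s=\eta/(2\beta\|v\|_\infty)$, one further gradient implements an $\eta$-oracle for $\nabla^2\mathcal L(u)$.

For explicit graphs we use the following published result.

**Lemma 3.2 (Kyng & Sachdeva, 2016).** *Let $B$ be a connected graph with $K$ vertices and $N$ edges. With probability at least $1-\delta$, in time $N\,\mathrm{polylog}(K/\delta)$, one can compute a permuted unit triangular matrix $U$ and a diagonal matrix $\Sigma$ with $\frac12B\preceq U\Sigma U^\top\preceq\frac32B$.*

Deleting the zero column of $2^{-1/2}\,\Pi U^{-\top}(\Sigma^{\dagger})^{1/2}$ gives a $K\times(K-1)$ matrix $C$ with

$$\operatorname{range}(C)=\mathbf 1^\perp,\qquad\tfrac13I\preceq C^\top BC\preceq I.\tag{4}$$

Products with $C$ and $C^\top$ take time $N\,\mathrm{polylog}(K/\delta)$.

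## 4 Geometry of the comparison graph through random walks

### 4.1 Overlap of killed walks

Let $G$ be a graph on at most $K$ vertices, with weights $w_{ij}$, positive degrees $\deg_i$, and total edge weight $w(G)$. Choose masses $m_i\in[\deg_i,2\deg_i]$ and set $D=\operatorname{diag}(m)$. For $0<q\le\frac12$, define

$$W=I-D^{-1}G,\qquad P=q\sum_{s\ge0}(1-q)^sW^s.$$

The row $p_i$ of $P$ is the law of the endpoint of a walk that starts at $i$ and stops with probability $q$ at each step. This is the kernel of Anonymous (2026), with a killing rate proportional to the mass. Put $\Delta_{ij}=\|p_i-p_j\|_1$.

**Proposition 4.1.** *The distances $\Delta_{ij}$ have the following two properties.*

*(a) $\sum_{i<j}w_{ij}\Delta_{ij}^2\le8q\,w(G)\log K$.*

*(b) Let $F$ be any graph on the same vertices in which each vertex $i$ has degree at most $m_i$ and each edge has $\Delta_{ij}\le1$. Then $F\preceq(8/q)\,G$.*

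*Proof.* See Section A.1. □

Part (a) holds however slowly the walk mixes. In part (b), the edges of $F$ need not belong to $G$. This freedom is what allows us to proceed without identifying any true edge.

### 4.2 A forest from matrix–vector products

Let $H$ be an unknown Laplacian with diagonal entries at most $\Lambda$. Let $0<\gamma\le\Lambda$ and $0<\delta<1$, and set

$$\ell=\log\frac{2K\Lambda}{\gamma\delta},\qquad k=\lceil c\,\ell\rceil,$$

where $c$ is a sufficiently large absolute constant. In Propositions 4.2 and 5.2 and in Algorithm 1, we rescale so that $\Lambda=1$, and we have an $\eta$-oracle for $H$ with a sufficiently small $\eta=\exp(-\mathrm{poly}(\ell))$. We consider

$$A=H+\gamma'\Pi,\qquad\gamma\le\gamma'\le2.\tag{5}$$

This Laplacian has $\|A\|\le4$, and all its weights lie in $[\gamma/K,2]$.

**Proposition 4.2.** *Let $V_1,V_2$ be disjoint nonempty sets of vertices, and let $w(V_1,V_2)$ be the weight of $A$ between them. With $\mathrm{poly}(\ell)$ oracle calls and $K\,\mathrm{poly}(\ell)$ operations, one can compute a weighted forest $F$, all of whose edges join $V_1$ to $V_2$, such that with probability at least $1-\mathrm e^{-k/4}$,*

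$$w(F)\ge\tfrac12\,w(V_1,V_2),\qquad F\preceq2^{18}k^4A .$$

*Proof.* See Section A.2. □

The construction applies $P$ to $k$ vectors of Cauchy noise and rounds the results to randomly shifted grids. It then joins vertices whose rounded values all agree.

## 5 Regularized Newton step from first-order information

**Theorem 5.1 (Recovery of a hidden Laplacian).** *Let $H$ be a $K\times K$ Laplacian with diagonal entries at most $\Lambda$, and let $0<\gamma\le\Lambda$, $0<\delta<1$ and $\ell=\log(2K\Lambda/(\gamma\delta))$. There are $\eta=\exp(-\mathrm{poly}(\ell))$ and a randomized algorithm with the following guarantee. Given $K,\Lambda,\gamma,\delta$ and an $\eta$-oracle for $H$, with probability at least $1-\delta$ it returns a graph $B$ with $K\,\mathrm{poly}(\ell)$ edges such that*

$$H+\gamma\Pi\;\preceq\;B\;\preceq\;\alpha\,(H+\gamma\Pi),\qquad\alpha=O(\ell^6),$$

*using $\mathrm{poly}(\ell)$ oracle calls and $K\,\mathrm{poly}(\ell)$ operations.*

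*Proof.* See Section B.2. □

### 5.1 Matching the energy of one vector

The first step captures the energy of a single vector by a sparse graph that is not too large in any direction.

**Proposition 5.2.** *Let $A$ be as in (5) and let $y\in\mathbb R^K$. From $O(k)$ calls to Proposition 4.2 and $K\,\mathrm{poly}(\ell)$ further operations, one obtains a graph $F(y)$ with $O(kK)$ edges. If all the calls succeed, then*

$$y^\top F(y)\,y\ge y^\top Ay,\qquad F(y)\preceq\alpha_1A,$$

*where $\alpha_1=O(k^5)$ does not depend on $y$ or $\gamma'$.*

*Proof.* See Section B.1. □

### 5.2 The recovery algorithm

Algorithm 1 halves the regularization in stages. Within a stage, a matrix exponential finds directions in which the forests built so far are too weak, and Proposition 5.2 strengthens them. Let $r=O(k)$ be the sketch dimension fixed in Section B.2, and put

$$\alpha_0=r\alpha_1,\qquad\alpha=8\alpha_0,\qquad\tau=\frac1{32\alpha_0},\qquad T=\Big\lceil\frac{12\alpha\log K}{\tau}\Big\rceil .$$

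**Algorithm 1** RECOVER, with $\Lambda=1$

1. Choose $\gamma'=2^j\gamma\in[2,4)$ with $j$ an integer, and set $B=2\gamma'\Pi$.
2. While $\gamma'>\gamma$:
   - Compute $C$ satisfying (4) for $B$. Halve $\gamma'$, and let $A=H+\gamma'\Pi$.
   - For $t=1,\dots,T$:
     - Let $E_t=\exp\big(\tau\sum_{s<t}C^\top(A-4F_s)C\big)$, without forming it.
     - Draw a $(K-1)\times r$ matrix $\Gamma$ of independent uniform signs $\pm r^{-1/2}$.
     - Compute $Y\approx CE_t^{1/2}\Gamma$ by a Taylor polynomial.
     - Let $F_t$ be the sum of $F(y)$ over the columns $y$ of $Y$.
   - Set $B=\frac8T\sum_{t=1}^TF_t$.
3. Return $B$.

The previous graph $B$ serves only as a coordinate system and is then discarded. Hence neither the size nor the approximation factor grows from stage to stage.

Using the final graph as a preconditioner gives the Newton direction. The choice $S=\gamma I$ below is the direction of Anonymous (2026).

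**Corollary 5.3.** *Let Assumption 3.1 hold, and let $\gamma,\delta,\ell$ be as in Theorem 5.1. Given $u\in\mathbb R^K$ and a diagonal matrix $S\succeq\gamma I$, put $M=\nabla^2\mathcal L(u)+S$ and $d=-M^{-1}\nabla\mathcal L(u)$. For $0<\varepsilon<1$, with probability at least $1-\delta$, one can compute $\widehat d$ with*

$$\|\widehat d-d\|_M\le\varepsilon\|d\|_M$$

*from $\mathrm{poly}(\ell)\log(2/\varepsilon)$ gradients and $K\,\mathrm{poly}(\ell)\log(2/\varepsilon)$ operations. No other access to $\mathcal L$ is needed.*

*Proof.* See Section B.3. □

## 6 Acceleration of DPO: global convergence from gradients

To turn directions into a global method, we damp each coordinate by the size of its gradient. This is in the spirit of gradient regularization (Doikov, 2023), and the analysis uses comparison arguments for monotone Newton iterations (Ortega & Rheinboldt, 1970). A linear dependence on the range is already available with explicit Hessians (Cohen et al., 2017). What Theorem 6.1 adds is that gradients and nearly linear overhead suffice.

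**Algorithm 2** Preconditioned DPO from gradients

Given $u^0,\beta,\Lambda,\varepsilon,\delta$, repeat the following for $t=0,1,\dots$

1. Let $g=\nabla\mathcal L(u^t)$. If $\|g\|_1\le\varepsilon\Lambda/\beta$, return $u^t$.
2. Set $\gamma_t=\varepsilon\Lambda/(8K(t+1)^2)$ and $S=\gamma_tI+\beta\operatorname{diag}|g|$.
3. Use Corollary 5.3, with failure probability $\delta/(2(t+1)^2)$, to find $d$ with $\|(\nabla^2\mathcal L(u^t)+S)d+g\|_\infty\le\gamma_t/(4\beta)$.
4. Set $u^{t+1}=u^t+\beta^{-1}\log(\mathbf 1+\beta d)$.

**Theorem 6.1 (Global convergence).** *Let Assumption 3.1 hold, let $u^\star$ be a minimizer of $\mathcal L$, and let $0<\varepsilon,\delta<1$. For any $u^0$, put $R=\beta\operatorname{osc}(u^0-u^\star)$. With probability at least $1-\delta$, Algorithm 2 returns $u$ with $\|\nabla\mathcal L(u)\|_1\le\varepsilon\Lambda/\beta$ after*

$$(1+R)\,\mathrm{polylog}\Big(\frac{2K(1+R)}{\varepsilon\delta}\Big)$$

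*gradients. The number of other operations is at most $K$ times a bound of the same form. If the second smallest eigenvalue $\lambda_2$ of $\nabla^2\mathcal L(u^\star)$ is positive, then also*

$$1-\mathrm e^{-\beta\operatorname{osc}(u-u^\star)}\le\varepsilon\Lambda/\lambda_2.\tag{6}$$

*Proof.* See Section C. □

The algorithm needs neither $R$ nor $\lambda_2$. By (6), even a guarantee on the scores costs only a polylogarithmic factor in $\Lambda/\lambda_2$.

For comparison, call a method *zero-respecting* if its queries and its output vanish on every coordinate on which all earlier gradients vanish. Started at $0$ with exact gradients, gradient descent, Nesterov's method, L-BFGS and Adam are zero-respecting. The path instance of Anonymous (2026) has

$$n_{(i+1,i)}=\sigma\big(\tfrac1{K-1}\big),\qquad n_{(i,i+1)}=1-\sigma\big(\tfrac1{K-1}\big),\qquad1\le i<K,$$

and no other comparisons. The standard chain argument gives a separation on this instance.

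**Proposition 6.2.** *On the path instance, a zero-respecting method that uses at most $K/2-1$ gradients outputs $u$ with $\|\nabla\mathcal L(u)\|_1\ge\|\nabla\mathcal L(0)\|_1$. Algorithm 2, started at $0$, halves this norm with $\mathrm{polylog}(K/\delta)$ gradients, with probability at least $1-\delta$.*

*Proof.* Let $a=\beta(\sigma(\frac1{K-1})-\frac12)$, so that $\nabla\mathcal L(0)=a(\mathbf e_1-\mathbf e_K)$. An interior coordinate of the gradient vanishes when $u$ vanishes there and at both neighbors. By induction, after $t$ gradients only the first $t$ and last $t$ coordinates can be nonzero. If $2t\le K-2$, the output has $u_{t+1}=u_{t+2}=0$. Its first $t+1$ gradient entries then sum to $a$, and the others sum to $-a$. This proves the lower bound.

For the upper bound, $u_i^\star=(i-1)/(\beta(K-1))$ is a minimizer. Apply Theorem 6.1 with $R=1$, $\Lambda=\beta^2/2$ and $\varepsilon=2a/\beta=\Theta(1/K)$. □

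## 7 Listwise losses and real stable polynomials

A real polynomial is *stable* if it has no zero whose coordinates all have positive imaginary part.

**Proposition 7.1.** *Let $f$ be a stable homogeneous polynomial of degree $n\ge1$ with nonnegative coefficients, and let $b\in\mathbb R^K$ satisfy $\mathbf 1^\top b=n$. Then $\mathcal L(u)=\log f(\mathrm e^u)-b^\top u$ satisfies Assumption 3.1 with $\beta=1$ and $\Lambda=n^2/4$. If $f$ is multi-affine, one may take $\Lambda=1/4$.*

*Proof.* See Section D.1. □

The Plackett–Luce loss of a ranking is a sum of such functions of $\beta u$, with $f$ linear. Assumption 3.1 is preserved under sums, with the constants $\Lambda$ added. Hence Theorem 6.1 covers listwise DPO. A list of $K$ responses has a gradient computable in $O(K)$ time, whereas its Hessian has $K^2$ nonzero entries.

For a second application, let $a_1,\dots,a_K$ be nonzero vectors spanning $\mathbb R^n$, and let $b\in(0,1]^K$ sum to $n$. An invertible matrix $Q$ is a *$(b,\varepsilon)$-Forster transform* if

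$$\mathrm e^{-\varepsilon}I\preceq\sum_ib_i\frac{(Qa_i)(Qa_i)^\top}{\|Qa_i\|_2^2}\preceq\mathrm e^{\varepsilon}I.$$

Let $\omega$ be an exponent for which $n\times n$ matrices can be multiplied and factored in time $O(n^\omega)$.

**Corollary 7.2.** *Suppose that $\log\det(\sum_i\mathrm e^{u_i}a_ia_i^\top)-b^\top u$ has a minimizer with $\|u^\star\|_\infty\le\log\kappa$. For $0<\varepsilon,\delta<1$, a $(b,\varepsilon)$-Forster transform can be computed with probability at least $1-\delta$ in time*

$$Kn^{\omega-1}(1+\log\kappa)\,\mathrm{polylog}\Big(\frac{2K(1+\log\kappa)}{\varepsilon\delta\min_ib_i}\Big).$$

*Proof.* See Section D.2. □

Under the same hypothesis, Jambulapati et al. (2025, Theorem 1) have an $o(1)$ power in place of the polylogarithm.

## 8 Conclusion and Perspective

Polylogarithmically many gradients reveal enough of the comparison graph to compute the regularized Newton direction, and decoding them takes nearly linear time. In score space, the polynomial dependence on $\kappa_{\mathcal G}$ is therefore a limitation of particular algorithms and not of first-order information.

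Three questions remain open here. Can the factor $O(\ell^6)$ be reduced to $1+\varepsilon$ in nearly linear time? Does the recovery extend to the nonreversible chains of reinforcement learning? How much of the acceleration survives minibatch noise?

## A Proofs for the geometry of the comparison graph

### A.1 Overlap of killed walks

The matrix $W$ is stochastic, and $m_iW_{ij}=w_{ij}$ for $i\ne j$. Hence $W$ and $P$ are reversible with respect to $m$.

*Proof of Proposition 4.1.* (a) Conditioning on the first step gives $p_i=q\mathbf e_i+(1-q)\sum_jW_{ij}p_j$. The Shannon entropy of a mixture $\nu=\sum_a\lambda_a\nu_a$ satisfies

$$\operatorname{Ent}(\nu)=\sum_a\lambda_a\big[\operatorname{Ent}(\nu_a)+D_{\rm KL}(\nu_a\|\nu)\big].$$

Drop the nonnegative term belonging to $\mathbf e_i$ and apply Pinsker's inequality:

$$\operatorname{Ent}(p_i)\ge(1-q)\sum_jW_{ij}\big[\operatorname{Ent}(p_j)+\tfrac12\Delta_{ij}^2\big].$$

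Multiply by $m_i$ and sum over $i$. Since $\sum_im_iW_{ij}=m_j$ and $\sum_im_i\le4w(G)$, we obtain

$$(1-q)\sum_{i<j}w_{ij}\Delta_{ij}^2\le q\sum_im_i\operatorname{Ent}(p_i)\le4q\,w(G)\log K.$$

As $q\le\frac12$, part (a) follows.

(b) Fix $x$, and put $v_i=\sum_aP_{ia}(x_i-x_a)^2$. An eigenvalue $\lambda\in[-1,1]$ of $W$ gives the eigenvalue

$$\frac{(1-q)(1-\lambda)}{1-(1-q)\lambda}\le\frac{1-\lambda}q$$

of $I-P$. By reversibility,

$$\sum_im_iv_i=2x^\top D(I-P)x\le\frac2q\,x^\top D(I-W)x=\frac2q\,x^\top Gx .$$

If $\Delta_{ij}\le1$, then $\sum_a\min(P_{ia},P_{ja})=1-\Delta_{ij}/2\ge\frac12$. Multiply the inequality $(x_i-x_j)^2\le2(x_i-x_a)^2+2(x_j-x_a)^2$ by $\min(P_{ia},P_{ja})$ and sum over $a$. This gives $(x_i-x_j)^2\le4(v_i+v_j)$. The degree bound on $F$ now yields

$$x^\top Fx\le4\sum_im_iv_i\le\frac8q\,x^\top Gx.\qquad\square$$

### A.2 A forest from matrix–vector products

The proof runs the walk on the bipartite part of $A$, partitions the vertices by hashing, and builds the forest greedily.

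*Proof of Proposition 4.2.* Let $G\preceq A$ consist of the edges of $A$ between $V_1$ and $V_2$. For $i\in V_1$,

$$\deg_i=-(A\mathbf 1_{V_2})_i,\qquad(Gv)_i=\deg_i\,v_i+\big(A(v\mathbf 1_{V_2})\big)_i,$$

and symmetrically for $i\in V_2$. Thus a product with $G$ costs $O(1)$ oracle calls. All degrees are at least $\gamma/K$, so the oracle gives them to relative error at most $\frac13$. Let $m_i$ be $\frac32$ times the computed degree, so that $m_i\in[\deg_i,2\deg_i]$. Use the walk of Section 4.1 on $V_1\cup V_2$, and set

$$q=2^{-15}k^{-4},\qquad\zeta=\frac1{24k}.$$

*One hash.* Draw a vector $\xi$ of independent standard Cauchy variables. Starting from $z=0$, apply the update $z\leftarrow q\xi+(1-q)Wz$ a total of $\lceil q^{-1}\log(2K/\zeta^2)\rceil$ times. This map is a $(1-q)$-contraction in the sup norm with fixed point $P\xi$. The oracle adds an error of at most $2K\eta\|z\|_\infty/\gamma$ per step. For a small enough $\eta=\exp(-\mathrm{poly}(\ell))$, we therefore have $\|z-P\xi\|_\infty\le\zeta$ whenever $\|\xi\|_\infty\le K/\zeta$. The latter event has probability at least $1-\zeta$.

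Now draw $s$ uniformly from $[0,1)$, and give vertex $i$ the label $\lfloor z_i+s\rfloor$. Given $z$, the labels of $i$ and $j$ differ with probability $\min(1,|z_i-z_j|)$. By the stability of the Cauchy law, $(P\xi)_i-(P\xi)_j$ is distributed as $\Delta_{ij}X$, with $X$ standard Cauchy. Hence, conditionally on everything before this hash,

$$\big|\Pr[\text{the labels of }i,j\text{ differ}]-\mathbb E\min(1,\Delta_{ij}|X|)\big|\le3\zeta.$$

We have $\Pr[|X|\ge1]=\frac12$, $\mathbb E|X|^{2/3}=2$, and $\min(1,t)\le t^{2/3}$ for $t\ge0$. So the probability of different labels is at least $\frac13$ when $\Delta_{ij}>1$, and is always at most $2\Delta_{ij}^{2/3}+3\zeta$.

*The partition.* Perform $k$ hashes, and group into cells the vertices whose labels all agree. Except with probability $K^2(2/3)^k$, any two vertices in one cell have $\Delta_{ij}\le1$. By Jensen's inequality, Proposition 4.1(a) and $\log K\le k$, the expected fraction of $w(G)$ that joins different cells is at most

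$$k\big(2(8q\log K)^{1/3}+3\zeta\big)\le\tfrac18+\tfrac18.$$

By Markov's inequality, with probability at least $\frac12$ the cells contain at least half of $w(G)$.

*The forest.* Give vertex $i$ the capacity $m_i$. Within each cell, repeatedly choose $i\in V_1$ and $j\in V_2$ that both have positive remaining capacity. Join them by an edge whose weight is the smaller remaining capacity, and subtract this weight from both. Each edge exhausts one of its ends, so the result $F$ is a forest with degrees at most $m_i$.

The weight of $F$ in a cell is the smaller of the total masses of its two sides. This is at least the weight of $G$ inside the cell. If all pairs within cells have $\Delta_{ij}\le1$, Proposition 4.1(b) gives $F\preceq(8/q)G\preceq2^{18}k^4A$.

Repeat the partition and the forest construction $k$ times, and return the heaviest forest. The failure probability is at most $2^{-k}+kK^2(2/3)^k$, which is at most $\mathrm e^{-k/4}$ when $c$ is large. There are $k^2$ hashes of $\mathrm{poly}(\ell)$ steps each, and the cells are found by sorting. This gives the stated cost. □

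## B Proofs for the regularized Newton step

### B.1 Matching the energy of one vector

*Proof of Proposition 5.2.* If $y$ is constant, take $F(y)=0$. Otherwise rescale $y$ so that $\operatorname{osc}(y)=1$, which gives $y^\top Ay\ge\gamma/K$. Put $\theta=(\gamma/(2K^3))^{1/2}$. The pairs with $|y_i-y_j|<\theta$ contribute at most $K^2\theta^2=\gamma/(2K)$ to $y^\top Ay$. The other pairs therefore carry at least half of the energy.

Let $J=\lceil\log_2(2/\theta)\rceil=O(k)$. For each scale $h\in\{2^{-1},\dots,2^{-J}\}$, color vertex $i$ by $\lfloor y_i/h\rfloor$ modulo $6$. Call two colors *distant* if their cyclic distance is at least $2$. There are nine distant pairs of colors, and they have two properties:

- If $2h\le|y_i-y_j|<4h$, the integer parts differ by $2$, $3$ or $4$, so the colors are distant.
- If the colors are distant, the integer parts differ by at least $2$, so $|y_i-y_j|>h$.

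At each scale, apply Proposition 4.2 to every distant pair of nonempty color classes, and let $F_h$ be the sum of the resulting forests. With $w_{ij}$ the weights of $A$, the two properties give

$$y^\top F_hy\ge h^2w(F_h)\ge\frac{h^2}2\sum_{2h\le|y_i-y_j|<4h}w_{ij}\ge\frac1{32}\sum_{2h\le|y_i-y_j|<4h}w_{ij}(y_i-y_j)^2,$$

where the sums run over unordered pairs. The intervals $[2h,4h)$ cover $[\theta,1]$. Hence $F(y)=64\sum_hF_h$ satisfies $y^\top F(y)y\ge y^\top Ay$. It also satisfies $F(y)\preceq\alpha_1A$ with $\alpha_1=64\cdot9J\cdot2^{18}k^4$. □

### B.2 Recovery of the Laplacian

The proof shows that the trace of $E_t$ never increases, which forces the average of the graphs $F_t$ to dominate a multiple of $A$.

*Proof of Theorem 5.1.* Rescale so that $\Lambda=1$. We assume that all randomized subroutines succeed, and bound the failure probability at the end. We claim that Algorithm 1 maintains

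$$H+\gamma'\Pi\preceq B\preceq\alpha(H+\gamma'\Pi).\tag{7}$$

This holds initially, since $H\preceq2\Pi$ and $\gamma'\ge2$. The initial $B$ is a multiple of $\Pi$ and is not stored. For it, we take $C$ to be a scaled orthonormal basis of $\mathbf 1^\perp$, applied in time $O(K)$ by a Householder reflection. Later stages use Lemma 3.2.

Consider one stage. After $\gamma'$ is halved, (7) gives $A\preceq B\preceq2\alpha A$. Write $\widehat X=C^\top XC$ for a Laplacian $X$. By (4) and Proposition 5.2,

$$\frac1{6\alpha}I\preceq\widehat A\preceq I,\qquad F_t\preceq\alpha_0A,\qquad0\preceq\widehat F_t\preceq\alpha_0I.\tag{8}$$

*The sketch.* Let $z_1,\dots,z_K$ be the rows of $CE_t^{1/2}$. For every Laplacian $X$ with weights $x_{ij}$,

$$\operatorname{tr}(E_t\widehat X)=\sum_{i<j}x_{ij}\|z_i-z_j\|_2^2.\tag{9}$$

By the Johnson–Lindenstrauss lemma for random signs (Achlioptas, 2003), there is $r=O(k)$ such that multiplication by $\Gamma$ preserves all these squared distances within factors $1\pm\frac1{10}$, except with probability $\mathrm e^{-k/4}$.

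We check that the approximation of $Y$ is harmless. Since $\gamma\Pi\preceq B\preceq8\alpha\Pi$, the singular values of $C$ lie in $[(24\alpha)^{-1/2},\gamma^{-1/2}]$. By (8), the exponent of $E_t$ has norm at most $4\alpha_0\tau T=T/8$. As $\mathbf e_i-\mathbf e_j\in\operatorname{range}(C)$, it follows that

$$\|z_i-z_j\|_2^2\ge\frac{\mathrm e^{-T/8}}{12\alpha}\qquad(i\ne j).$$

So an additive accuracy $\exp(-\mathrm{poly}(\ell))$ in $Y$ keeps all squared distances within factors $1\pm\frac14$. A Taylor polynomial of degree $\mathrm{poly}(\ell)$ achieves this accuracy. Each of its $\mathrm{poly}(\ell)$ matrix–vector multiplications uses one oracle call and $K\,\mathrm{poly}(\ell)$ operations. Together they amplify oracle errors by at most $\exp(\mathrm{poly}(\ell))$, so some $\eta=\exp(-\mathrm{poly}(\ell))$ suffices.

Because all pairwise distances are preserved, the sketch approximates (9) for every Laplacian at once. This includes $F_t$, although $F_t$ depends on $\Gamma$. By Proposition 5.2,

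$$\operatorname{tr}(E_t\widehat F_t)\ge\tfrac45\operatorname{tr}(Y^\top F_tY)\ge\tfrac45\operatorname{tr}(Y^\top AY)\ge\tfrac35\operatorname{tr}(E_t\widehat A).\tag{10}$$

*The potential.* Let $M_t=\widehat A-4\widehat F_t$. By (8), $\|\tau M_t\|\le1$ and

$$M_t^2\preceq2\widehat A^2+32\widehat F_t^2\preceq2\widehat A+32\alpha_0\widehat F_t.$$

Therefore

$$\mathrm e^{\tau M_t}\preceq I+\tau M_t+\tau^2M_t^2\preceq I+\tau(1+2\tau)\widehat A-3\tau\widehat F_t.$$

The Golden–Thompson inequality $\operatorname{tr}\mathrm e^{X+X'}\le\operatorname{tr}(\mathrm e^X\mathrm e^{X'})$ and (10) give

$$\operatorname{tr}E_{t+1}\le\operatorname{tr}E_t+\tau\big(1+2\tau-\tfrac95\big)\operatorname{tr}(E_t\widehat A)\le\operatorname{tr}E_t.$$

Hence $\operatorname{tr}E_{T+1}\le K$, and so $\tau\sum_tM_t\preceq(\log K)I$. By the choice of $T$ and by (8),

$$\widehat A-\frac4T\sum_t\widehat F_t\preceq\frac1{12\alpha}I\preceq\frac12\widehat A.$$

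Since $\operatorname{range}(C)=\mathbf 1^\perp$, this means $A\preceq\frac8T\sum_tF_t$. By (8), the right-hand side is at most $8\alpha_0A=\alpha A$. This restores (7).

*Cost and probability.* There are $O(\ell)$ stages. Each new graph $B$ has $O(TrkK)=K\,\mathrm{poly}(\ell)$ edges, so each stage takes $\mathrm{poly}(\ell)$ oracle calls and $K\,\mathrm{poly}(\ell)$ operations. We run Lemma 3.2 with failure probability $\mathrm e^{-k/4}$. In total there are $\mathrm{poly}(k)$ randomized subroutines, where the polynomial does not depend on $c$. Each fails with conditional probability at most $\mathrm e^{-k/4}$. For large $c$, the union bound gives at most $\mathrm e^{-k/c}\le\mathrm e^{-\ell}\le\delta$. □

### B.3 The Newton direction

*Proof of Corollary 5.3.* Apply Theorem 5.1 to $H=\nabla^2\mathcal L(u)$, with the oracle (3) and failure probability $\delta/2$. Since $\gamma\Pi\preceq S$, we have $M\preceq B+S\preceq2\alpha M$.

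Add to $B$ a new vertex joined to each $i$ with weight $S_{ii}$. Compute (4) for this graph with failure probability $\delta/2$, subtract the row of the new vertex from the other rows, and delete that row. The resulting $K\times K$ matrix $C$ satisfies $\frac13I\preceq C^\top(B+S)C\preceq I$. Hence

$$\frac1{6\alpha}I\preceq C^\top MC\preceq I,\qquad\|C\|\le\gamma^{-1/2}.$$

From $x_0=0$, iterate $x_{j+1}=x_j-CC^\top(Mx_j+\nabla\mathcal L(u))$, computing $Hx_j$ with an $\eta'$-oracle. Then

$$\|x_{j+1}-d\|_M\le\Big(1-\frac1{6\alpha}\Big)\|x_j-d\|_M+\frac{\sqrt K\eta'\Lambda}{\gamma}\|x_j\|_M.$$

Choose $\eta'$ so that the last coefficient is $\varepsilon/(24\alpha)$. Using $\|x_j\|_M\le\|x_j-d\|_M+\|d\|_M$, we obtain

$$\|x_j-d\|_M\le\Big[\Big(1-\frac1{8\alpha}\Big)^j+\frac\varepsilon3\Big]\|d\|_M.$$

Thus $O(\alpha\log(2/\varepsilon))$ iterations suffice, each using one gradient. □

## C Proofs for the global convergence

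Replacing $\mathcal L(u)$ by $(\beta^2/\Lambda)\mathcal L(u/\beta)$, we may assume $\beta=\Lambda=1$.

### C.1 Preliminaries

**Lemma C.1.** *Let $\mathcal L$ be $C^3$ and shift invariant. The third-derivative bound in (2) holds with $\beta=1$ if and only if, for all $u$ and $i$, on the positive orthant,*

$$\Phi_+(y)=y_i\,\partial_i\mathcal L(u+\log y)\ \text{ is convex},\qquad\Phi_-(y)=y_i\,\partial_i\mathcal L(u-\log y)\ \text{ is concave}.$$

*In that case, with $g=\nabla\mathcal L(u)$ and $H=\nabla^2\mathcal L(u)$, every $y>0$ satisfies*

$$y\,\nabla\mathcal L(u+\log y)\ge yg+Hy,\qquad y\,\nabla\mathcal L(u-\log y)\le yg-Hy.\tag{11}$$

*Proof.* Differentiate twice in a direction $a$, and put $h=a/y$. With all derivatives of $\mathcal L$ taken at $u\pm\log y$,

$$\Phi_\pm''=y_i\Big(\nabla^3\mathcal L[\mathbf e_i,h,h]\pm\big[2h_i(\nabla^2\mathcal L\,h)_i-(\nabla^2\mathcal L\,h^2)_i\big]\Big).$$

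The square bracket equals $\sum_{j\ne i}w_{ij}(h_i-h_j)^2$, which proves the equivalence. The inequalities (11) compare $\Phi_\pm$ with their tangent planes at $y=\mathbf 1$, using $H\mathbf 1=0$. □

### C.2 Convergence of Algorithm 2

*Proof of Theorem 6.1.* The failure probabilities of all the solves sum to less than $\delta$, so assume that they all succeed. Consider one step from $u$ to $u^+$, with gradients $g$ and $g^+$. Write $g=g_+-g_-$ for the positive and negative parts, and let $\gamma=\gamma_t$, $H=\nabla^2\mathcal L(u)$ and $M=H+S$.

The matrix $M$ is strictly diagonally dominant with nonpositive off-diagonal entries. Hence $M^{-1}$ is entrywise nonnegative. The residual $e=Md+g$ has $\|e\|_\infty\le\gamma/4$. Since $M\mathbf 1=|g|+\gamma\mathbf 1$,

$$M(\mathbf 1+d)=2g_-+\gamma\mathbf 1+e,\qquad M(\mathbf 1-d)=2g_++\gamma\mathbf 1-e.\tag{12}$$

Both right-hand sides are positive. Thus $y=\mathbf 1+d$ has entries in $(0,2)$, and the update is well defined.

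*The scores.* Let $\rho=\mathrm e^{u-u^\star}$ and $\mu=\max_i\rho_i$. The second inequality in (11), applied to $\rho$, gives $H\rho\le\rho g$. By (12),

$$M\rho\le\rho\,(2g_++\gamma\mathbf 1)\le\tfrac43\,\mu\,M(\mathbf 1-d).$$

Therefore $\rho\le\frac43\mu(\mathbf 1-d)$, and

$$\mathrm e^{u^+-u^\star}=\rho\,y\le\tfrac43\mu(\mathbf 1-d^2)\le\tfrac43\mu\mathbf 1.$$

By induction, $\mathrm e^{u^t-u^0}\le(4/3)^t\mathrm e^R\,\mathbf 1$.

*The gradients.* The first inequality in (11) and (12) give

$$y\,g^+\ge My-(2g_-+\gamma\mathbf 1)y\ge2g_-(\mathbf 1-y)-\gamma y.$$

Since $2(1-1/s)\le s/2$ for $s>0$, we obtain $(g^+)_-\le(y/2)\,g_-+\gamma\mathbf 1$. Each factor $y/2$ is at most $1$, and the product of the vectors $y$ over $t$ steps is $\mathrm e^{u^t-u^0}$. Also $\|g\|_1=2\|g_-\|_1$, and $2K\sum_t\gamma_t\le\varepsilon/2$. Unrolling the recursion gives

$$\|\nabla\mathcal L(u^t)\|_1\le\min\big\{1,\mathrm e^R(2/3)^t\big\}\,\|\nabla\mathcal L(u^0)\|_1+\frac\varepsilon2.\tag{13}$$

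*The cost.* Integrating the Hessian from $u^\star$ to $u^0$ gives $\|\nabla\mathcal L(u^0)\|_1\le KR$. By (13), the algorithm stops after $O(R+\log(2K/\varepsilon))$ steps, and $\|g\|_1\le KR+1$ throughout.

A relative accuracy $\varepsilon'$ in Corollary 5.3 gives $\|e\|_2\le\varepsilon'(\|M\|/\gamma)^{1/2}\|g\|_2$, where $\|M\|\le3+\|g\|_\infty$. Hence the residual condition is met by a computable $\varepsilon'$ with $\log(1/\varepsilon')=O(\log(2K(1+R)/\varepsilon))$. The parameter $\ell$ of each solve is $O(\log(2K(1+R)/(\varepsilon\delta)))$. This proves the stated cost.

*The distance.* Let $u$ be the output, with gradient $g$, and put $\rho=\mathrm e^{u-u^\star}$ and $H^\star=\nabla^2\mathcal L(u^\star)$. The first inequality in (11), based at $u^\star$, gives $H^\star\rho\le\rho g$. Let $i$ maximize $\rho$ and let $j$ minimize it. Solve $H^\star\psi=\mathbf e_i-\mathbf e_j$ with $\psi_j=0$. The maximum principle gives $0\le\psi\le\psi_i$, and

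$$\psi_i=(\mathbf e_i-\mathbf e_j)^\top(H^\star)^\dagger(\mathbf e_i-\mathbf e_j)\le2/\lambda_2.$$

Hence $\rho_i-\rho_j=\psi^\top H^\star\rho\le(2/\lambda_2)\rho_i\|g_+\|_1\le\rho_i\varepsilon/\lambda_2$. Dividing by $\rho_i$ gives (6). □

## D Proofs for real stable polynomials

### D.1 The derivative bounds

The concavity used below is known for hyperbolic polynomials (Bauschke et al., 2001). We include a short proof.

*Proof of Proposition 7.1.* Homogeneity gives shift invariance. The entry $\partial_{ii}\mathcal L(u)$ is the variance of the exponent of the $i$-th variable, when a monomial is drawn in proportion to its value at $\mathrm e^u$. This exponent lies in $[0,n]$, or in $[0,1]$ if $f$ is multi-affine, which gives $\Lambda$.

We verify the criterion of Lemma C.1. After rescaling the variables, we may take $u=0$. Then

$$\Phi_+(y)=y_i^2\,\frac{\partial_if(y)}{f(y)}-b_iy_i.$$

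If $\partial_if\equiv0$, this function is linear. Otherwise it suffices to show that $\varphi=f/\partial_if$ is concave on the positive orthant, because $(s,t)\mapsto s^2/t$ is convex and nonincreasing in $t>0$.

Fix $y,v>0$. When $\operatorname{Im}t>0$, all coordinates of $y+tv$ lie in the upper half-plane. As a polynomial in its $i$-th variable alone, $f$ then has no root in that half-plane. Its logarithmic derivative $\partial_if/f$ therefore has nonpositive imaginary part. So the real rational function $t\mapsto\varphi(y+tv)$ has nonnegative imaginary part on the upper half-plane, and hence has the form

$$\varphi(y+tv)=a_0+a_1t-\sum_j\frac{c_j}{t-t_j},\qquad c_j>0,\quad t_j\in\mathbb R.$$

The poles are negative, since $\partial_if(y+tv)>0$ for $t\ge0$. Thus $v^\top\nabla^2\varphi(y)v=2\sum_jc_j/t_j^3\le0$. As $\varphi$ is homogeneous of degree one, $\nabla^2\varphi(y)y=0$. Adding a large multiple of $y$ to $v$ extends the inequality to all $v\in\mathbb R^K$. This proves that $\Phi_+$ is convex.

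Finally, $\widetilde f(y)=(y_1\cdots y_K)^nf(1/y)$ is homogeneous with nonnegative coefficients. It is stable, because the real polynomial $f$ also has no zero with all coordinates in the lower half-plane. We have

$$\mathcal L(-u)=\log\widetilde f(\mathrm e^u)-(n\mathbf 1-b)^\top u.$$

The function $\Phi_+$ of this objective is $-\Phi_-$, so $\Phi_-$ is concave. □

### D.2 Forster transforms

*Proof of Corollary 7.2.* By the Cauchy–Binet formula, $f(y)=\det(\sum_iy_ia_ia_i^\top)$ is multi-affine and homogeneous of degree $n$, with nonnegative coefficients. It is stable, since a complex symmetric matrix with positive definite imaginary part is nonsingular.

Let $Z=\sum_i\mathrm e^{u_i}a_ia_i^\top$ and $s_i=\mathrm e^{u_i}a_i^\top Z^{-1}a_i$. The gradient of the objective is $s-b$, which can be computed in time $O(Kn^{\omega-1})$ by multiplying $n\times n$ blocks. Apply Theorem 6.1 with $u^0=0$, $\beta=1$, $\Lambda=\frac14$, $R\le2\log\kappa$, and accuracy $\varepsilon\min_ib_i$. Its output satisfies $|s_i-b_i|\le\varepsilon b_i/4$, and hence $b_i/s_i\in[\mathrm e^{-\varepsilon},\mathrm e^{\varepsilon}]$ for every $i$.

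Choose $Q$ with $Q^\top Q=Z^{-1}$. Then

$$\sum_is_i\frac{(Qa_i)(Qa_i)^\top}{\|Qa_i\|_2^2}=QZQ^\top=I.$$

Replacing each $s_i$ by $b_i$ shows that $Q$ is a $(b,\varepsilon)$-Forster transform. □
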